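# Classification with One Learned Dictionary and the Cost of Predefined Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case gain of learning a dictionary for classification, relative to the best predefined representation. The classifier is linear in a positive $\ell^1$ sparse approximation with $M$ atoms, threshold $\lambda$ and at most $s$ non-zero coefficients. Let $s_*=\min(s,\lambda^{-2})$. At fixed accuracy, and for $s_*$ up to any power of $\log M$, these classifiers have a capacity of order $Ms_*\log M$, up to a factor $\log(2/\lambda)$. Replacing the learned dictionary takes $M^{\Theta(s_*)}$ predefined features. Learning takes time $M^{O(s_*)}$, and the exponent has the optimal order among statistical query algorithms. The upper bounds assume neither incoherence nor a generative model. The lower bounds come from dictionaries which carry out a sum-check computation in one projection. The same construction shows that, after a predefined encoding, one dictionary of polynomial size computes any circuit of polylogarithmic depth, with any margin below the optimal constant $1/\sqrt8$.

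## 1 Introduction

Zarka et al. (2020) showed that one learned matrix closes the gap between a predefined scattering representation and AlexNet. They replace each scattering vector $\beta$ by its sparse approximation $D\alpha^1$ in a dictionary $D$ trained on the classification loss. This raises the Top 5 accuracy on ImageNet from 65.3% to 79.3%. They propose this architecture as a model in which the advantage of learned representations could be understood mathematically. Their theorem concerns the computation of the code in an incoherent dictionary, and they observe that the learned dictionary is far from satisfying its hypothesis.

This paper measures the advantage, for arbitrary dictionaries. It is governed by one number,
$$s_*\log M,\qquad s_*=\min(s,\lambda^{-2}).$$
A sparse approximation is determined, to constant accuracy, by this many bits of its input. Conversely, a dictionary can store this many bits in each atom, and can compute any parity of this many input bits with a constant margin. Learning the dictionary thus takes a number of examples which is nearly linear in $M$. A predefined representation needs $M^{\Theta(s_*)}$ features, which is a power of the number of supports of size $s_*$.

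Task-driven dictionary learning is due to Mairal et al. (2012). The generalization bounds of Mehta & Gray (2012) require incoherence and a gap between inactive correlations and the threshold. Those of Vainsencher et al. (2011) concern the reconstruction error. Random projections were used to learn intersections of half-spaces with a margin by Arriaga & Vempala (2006) and Gottlieb et al. (2018), and our upper bounds follow this approach.

The main difficulty is in the lower bounds. Parities are known to separate learned networks from predefined features (Daniely & Malach, 2020). However, on a normalized cube of dimension $n$, a nonexpansive classifier computes a nontrivial parity with a margin of at most $n^{-1/2}$. An error-correcting code restores a constant distance between classes (Degwekar et al., 2019), but the classifier must then decode. Here the only non-linearity is one projection on a polyhedron with $M$ facets. Simulating a deep decoder by a convex energy with weak feedback requires an amplification which can grow exponentially with depth (Scellier & Mishra, 2023). Density theorems for nonexpansive networks (Goujon, 2026; Murari et al., 2026) do not by themselves give a small size. We construct small dictionaries which lose almost no margin.

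The main results are the following.

- Bounds on the capacity of dictionary classifiers, tight up to a logarithm of the threshold, and bounds on the dimension of an equivalent predefined representation, tight up to a constant in the exponent.
- A predefined encoding after which one dictionary of polynomial size computes any circuit of polylogarithmic depth, with a nearly optimal margin.
- A learning algorithm which competes with the best dictionary on any distribution in time $M^{O(s_*)}$. It comes with a matching statistical query lower bound, and a cryptographic lower bound for general algorithms.

Section 2 defines the classifiers. Section 3 compares learned and predefined representations. Section 4 studies deep circuits and the learning time.

## 2 Sparse Coding Classifiers

Norms are Euclidean and logarithms are in base 2. The letters $c,C$ denote positive constants which may change from line to line. We take $M\ge2$, $1\le s\le M$ and $0<\lambda\le1$.

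A dictionary $D$ has at most $M$ columns $D_m\in\mathbb R^d$ of unit norm, called atoms. A code $\alpha^1$ of an input $\beta$ with $\|\beta\|\le1$ is a minimizer over $\alpha\ge0$ of
$$J(\alpha)=\tfrac12\|D\alpha-\beta\|^2+\lambda\|\alpha\|_1 .$$
A vector $\alpha\ge0$ is a minimizer if and only if
$$D_m^t(\beta-D\alpha)\le\lambda\ \text{ for all } m,\qquad\text{with equality if }\alpha(m)>0. \tag{1}$$
The residual is therefore the projection of $\beta$ on the polyhedron $\{p: D^tp\le\lambda\}$. It follows that $u(\beta)=D\alpha^1$ is unique, and that $u$ and $2u-\mathrm{Id}$ are nonexpansive.

Condition (1) gives $\lambda\|\alpha^1\|_1=u^t(\beta-u)$. This identity and an expansion of $J$ around $\alpha^1$ yield, for all $\alpha\ge0$,
$$\|u\|\le1,\qquad \lambda\|\alpha^1\|_1\le\tfrac14,\qquad J(\alpha)\ge J(\alpha^1)+\tfrac12\|D\alpha-u\|^2 . \tag{2}$$

We denote by $\mathcal F=\mathcal F(M,\lambda,s)$ the class of functions
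$$f(\beta)=\theta^tD\alpha^1(\beta),\qquad\|\theta\|\le1 .$$
The *domain* of $f$, or of $D$, is the set of inputs in the unit ball having a code with at most $s$ non-zero coefficients. For $s=M$ it is the whole ball. Each $f$ is 1-Lipschitz, so a margin $\gamma$ guarantees robustness to all perturbations of $\beta$ of norm less than $\gamma$.

Zarka et al. also apply a classifier directly to $\alpha^1$. Our upper bounds cover this variant when $J$ includes the penalty $\frac\nu2\|\alpha\|^2$ of Mairal et al. (2012). Indeed, the atoms $(D_m,\sqrt\nu\,e_m)/\sqrt{1+\nu}$ with threshold $\lambda/\sqrt{1+\nu}$ approximate $(\beta,0)$ by $(D\alpha^1,\sqrt\nu\,\alpha^1)$. Signed codes are covered by adding the opposite atoms.

## 3 Learned Dictionaries and Predefined Representations

### 3.1 Capacity and predefined dimension

**Capacity.** Let $\mathrm{Cap}(\gamma)$ be the fat-shattering dimension of $\mathcal F$, maximized over $d$. It is the largest $n$ for which there are inputs $\beta_1,\dots,\beta_n$ and numbers $t_1,\dots,t_n$ with the following property. For each $y\in\{\pm1\}^n$, some $f\in\mathcal F$ is defined at all $\beta_i$ and satisfies $y_i(f(\beta_i)-t_i)\ge\gamma$ for all $i$.

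**Predefined dimension.** Following Kamath et al. (2020), let $\mathrm{Dim}(\epsilon)$ be the smallest $N$ such that, for every $d$, there is a random map $\Psi$ from the unit ball to $\mathbb R^N$ with
$$\mathbb E_\Psi\,\inf_{w\in\mathbb R^N}\mathbb E_{\beta\sim\mu}\big(f(\beta)-w^t\Psi(\beta)\big)^2\le\epsilon^2$$
for all $f\in\mathcal F$ and all distributions $\mu$ on the domain of $f$. The map $\Psi$ may be non-linear, and $w$ is unconstrained.

**Theorem 3.1.** *Fix $0<\epsilon<1/\sqrt8$ and an integer $r\ge1$. There are $c,C,s_0>0$, depending only on $\epsilon$ and $r$, such that if $s_0\le s_*\le(\log M)^r$ then*
$$c\,Ms_*\log M\ \le\ \mathrm{Cap}(\epsilon)\ \le\ C\,Ms_*\log M\,\log(2/\lambda) \tag{3}$$
*and*
$$M^{cs_*}\ \le\ \mathrm{Dim}(\epsilon)\ \le\ M^{Cs_*}. \tag{4}$$
*The upper bounds hold for all $M,\lambda,s$, with $C$ polynomial in $1/\epsilon$. For $\gamma>1/\sqrt8$, one has $\mathrm{Cap}(\gamma)\le2+(\gamma-1/\sqrt8)^{-2}$ for all $M,\lambda,s$.*

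The upper bounds on the capacity are proved in Appendix A.2. The other bounds are derived in the next two sections.

For $s=M$, the fat-shattering dimension controls uniform convergence (Alon et al., 1997). At fixed accuracy and up to logarithms, $M/\lambda^2$ examples therefore suffice for a Lipschitz training loss to approach its expectation, simultaneously for all dictionaries and in any dimension.

### 3.2 Sparse approximations from random signs

Let $g_1,\dots,g_k$ be independent standard Gaussian vectors in $\mathbb R^{d+1}$. With $\bar\beta=(\beta,\sqrt{1-\|\beta\|^2})$, define
$$\sigma(\beta)=\big(\mathrm{sign}(g_j^t\bar\beta)\big)_{j\le k}.$$
These bits do not depend on the dictionary, yet they nearly determine the sparse approximation in any given dictionary.

**Proposition 3.2.** *Let $0<\epsilon<1$ and $k\ge C\epsilon^{-4}s_*\log M$, for an absolute constant $C$. For each dictionary $D$ there is a map $\hat u:\{\pm1\}^k\to\mathbb R^d$, depending on $D$ and on the $g_j$, such that every $\beta$ in the domain of $D$ satisfies*
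$$\mathbb E\,\|\hat u(\sigma(\beta))-D\alpha^1(\beta)\|^2\le\epsilon^2 .$$

The proof is in Appendix A.1. It combines the sampling argument of Maurey (Pisier, 1981) with the one-bit estimator of Plan & Vershynin (2013).

Let $\Psi(\beta)\in\mathbb R^{2^k}$ be the indicator vector of $\sigma(\beta)$. The choice $w(\sigma)=\theta^t\hat u(\sigma)$ proves the upper bound in (4). The same features approximate every 1-Lipschitz function of $D\alpha^1$, so this bound also covers non-linear classifiers.

### 3.3 Dictionaries of separating chains

A nonexpansive operator cannot recover a distance that it has lost. We therefore consider computations in which a difference at one layer forces differences almost everywhere at the previous layer.

**Chains.** Let $X$ be a finite set of inputs. A *wire* $v$ carries a symbol $z_v(x)$ from a finite alphabet, for each $x\in X$. A *chain* with parameter $\eta$ is a sequence of layers of wires $Z_0,\dots,Z_L$, where $Z_L$ is a single wire $o$ with values in $\{0,1\}$. Each layer follows from the previous one by one of two steps. Each step comes with *tables*, which measure its size.

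- *Separating step.* Each $v\in Z_j$ reads a set $I_v\subset Z_{j-1}$. These sets have the same size and cover all wires of $Z_{j-1}$ equally often. Whenever $z_v(x)\ne z_v(x')$, the inputs $x$ and $x'$ differ on at least a fraction $1-\eta$ of $I_v$. There is one table for each $v$, listing the tuples of symbols which occur on $I_v$.

- *Lookup step.* Both layers are indexed by the same set of positions $t$. Each input has an address $i=i(x)$. Each address has a name $(\phi_i(t))_t$ and a content $(\psi_i(t))_t$. The names of two distinct addresses agree on at most a fraction $\eta/3$ of the positions. Wire $t$ of $Z_{j-1}$ determines $\phi_i(t)$, and together with $\psi_i(t)$ it determines wire $t$ of $Z_j$. There is one table for each $t$, listing the pairs which occur of a symbol on wire $t$ of $Z_{j-1}$ and a value $\psi_i(t)$. One more table lists the addresses.

The *shape* of a chain consists of its sets of wires, the alphabets of the wires, names and contents, the types of its steps, and the sets $I_v$.

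**Proposition 3.3.** *Let $0<\gamma<1/\sqrt8$, and fix $0<\xi\le1/2$ with $8\gamma^2\le(1-2\xi^2)/(1+\xi^2)$. Consider a chain with $L$ steps and parameter $\eta=\xi^2/L$, having $G$ tables with at most $M$ entries in total. Suppose that*
$$0<\lambda\le\frac{\xi^4}{63L\sqrt G}. \tag{5}$$
*Then there are a map $\Phi$ from $X$ to a unit ball, a vector $\theta$ with $\|\theta\|\le1$, and a dictionary with at most $M$ atoms, such that each $\Phi(x)$ has a code with at most $G$ non-zero coefficients and*
$$\theta^tD\alpha^1(\Phi(x))=\gamma\,(-1)^{z_o(x)} .$$
*Given $\gamma,\xi,\lambda$, the map $\Phi$ and the vector $\theta$ depend only on the shape and on the symbols of $Z_0$.*

The proof is in Appendix A.3. Each table entry becomes an atom, and one atom per table is active. The contributions of successive layers nearly cancel, so that the energy of $D\alpha^1$ is concentrated on the input and on the output. The underlying idea of representing a nonexpansive map by a convex function on a larger space appears in Fitzpatrick (1988) and Azagra et al. (2021).

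**Storing and reading parities.** A lookup step stores a whole codeword in one atom. Separating steps then compute its inner product with the encoded input. They follow the sum-check protocol of Lund et al. (1992), as applied to inner products by Aaronson & Wigderson (2009).

**Proposition 3.4.** *Fix $0<\gamma<1/\sqrt8$ and an integer $r\ge1$. There are $c,s_0>0$ such that the following holds whenever $\bar s=\min(s_*,(\log M)^r)\ge s_0$. There are an integer $B\ge c\,\bar s\log M$ and inputs $\Phi(i,x)$, for $1\le i\le M/2$ and $x\in\{0,1\}^B$, such that for every choice of vectors $a_i\in\{0,1\}^B$, some $f\in\mathcal F$ is defined at all these inputs and satisfies*
$$f(\Phi(i,x))=\gamma\,(-1)^{a_i\cdot x}\qquad\text{for all } i,x .$$

The proof is in Appendix A.4. We now derive both lower bounds of Theorem 3.1. Choose $\gamma\in(\epsilon,1/\sqrt8)$.

When $x$ runs over the standard basis, the labels are the bits of the $a_i$, which are arbitrary. Hence $\mathrm{Cap}(\epsilon)\ge\lfloor M/2\rfloor B$, which proves the lower bound in (3).

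Let $\mu$ be the law of $\Phi(1,x)$ for a uniform $x$. Varying $a_1$ gives $2^B$ orthogonal functions of norm $\gamma$ in $L^2(\mu)$. The squared norms of their projections on any space of dimension $N$ sum to at most $\gamma^2N$. Their average squared distance to that space is thus at least $\gamma^2(1-N2^{-B})$. It follows that
$$\mathrm{Dim}(\epsilon)\ge(1-\epsilon^2/\gamma^2)\,2^B, \tag{6}$$
which proves the lower bound in (4).

This argument allows $\Psi$ to depend on $\mu$, so it applies to all unsupervised representations. It also bounds the number of examples needed by a kernel method, whose predictor lies in the span of one function per example.

## 4 Deep Classifiers and Learning Time

### 4.1 One dictionary for a deep circuit

Zarka et al. reduce the learning of a representation to one dictionary placed after a predefined transform. The next theorem shows that this reduction is possible for a wide class of deep classifiers, if we may choose the transform.

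A circuit of width $S$ and depth $T$ has $S$ input bits and $T$ layers of at most $S$ gates. Each gate is an arbitrary function of two bits of the previous layer. The output is the first gate of the last layer.

**Theorem 4.1.** *Fix $0<\gamma<1/\sqrt8$. For $S\ge16$ and $T\ge1$, let*
$$Q=S^{\,C(1+\log T/\log\log S)},$$
*where $C$ is a sufficiently large constant depending only on $\gamma$. For every $0<\lambda\le1/Q$, there are a map $\Phi$ from $\{0,1\}^S$ to a unit ball of dimension at most $Q$, and a vector $\theta$ with $\|\theta\|\le1$, with the following property. For every circuit $F$ of width $S$ and depth $T$, some dictionary with at most $Q$ atoms satisfies*
$$\theta^tD\alpha^1(\Phi(x))=\gamma\,(-1)^{F(x)}\qquad\text{for all }x\in\{0,1\}^S .$$

The proof is in Appendix A.5. It turns the interactive proof of Goldwasser et al. (2015) into a chain. Related encodings were used to prove the hardness of approximating games and linear programs (Feige & Kilian, 1997; Kalai et al., 2016).

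Only $D$ depends on the circuit. Its size is polynomial in $S$ when $T$ is polylogarithmic. This includes ReLU networks of polynomial size and polylogarithmic depth, computed in fixed-point arithmetic with polynomially many bits. The constant $1/\sqrt8$ is optimal, by the last statement of Theorem 3.1.

The $2^S$ parities have depth $\lceil\log S\rceil$, so $Q=S^{O(1)}$ for them. They belong to $\mathcal F$ as soon as $s_*\ge Q^2$. The argument for (6) then gives
$$\mathrm{Dim}(\epsilon)\ge2^{s_*^{\,c}}\qquad\text{for all } s_*\ge s_0,$$
with no upper restriction on $s_*$. For $s=M$ and $\lambda=M^{-1/2}$, replacing $M$ learned atoms thus takes $2^{M^c}$ predefined features, even at constant accuracy.

### 4.2 Complexity of task-driven dictionary learning

A *task of margin $\gamma$* is a distribution of pairs $(\beta,y)$, with $y=\pm1$, such that $f(\beta)=\gamma y$ almost surely for some $f\in\mathcal F$.

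A *statistical query* of tolerance $\tau$ returns the expectation of a function of $(\beta,y)$ with values in $[-1,1]$, up to an error $\tau$. Gradient descent with approximate expectations of bounded gradients is a statistical query algorithm.

For general algorithms we use the local pseudorandom generator assumption of Daniely & Vardi (2021).

**Assumption (PRG).** For every $\kappa>1$ there are an integer $k$ and a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform $a\in\{0,1\}^n$, and $n^\kappa$ independent uniform $k$-tuples of distinct indices. No polynomial-time algorithm distinguishes, with advantage above $1/3$ for all large $n$, the tuples labeled by $P(a_{i_1},\dots,a_{i_k})$ from the tuples labeled by independent uniform bits.

**Theorem 4.2.** *Let $0<\epsilon<1$ and $0<\gamma<1/\sqrt8$.*

1. *There is a randomized algorithm using $d\,M^{Cs_*/\epsilon^4}$ arithmetic operations which, for any distribution with $\|\beta\|\le1$ and $|y|\le1$, returns a predictor $h$ with*
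$$\mathbb E\,(y-h(\beta))^2\le\inf_{D,g}\mathbb E\,\big(y-g(D\alpha^1(\beta))\big)^2+\epsilon .$$
*The infimum is over all 1-Lipschitz functions $g$ and all dictionaries whose domain contains $\beta$ almost surely. The expectation on the left includes the training.*

2. *Let $B$ be as in Proposition 3.4. For every algorithm which makes $n$ statistical queries of tolerance $\tau$ and returns $h$ with $|h|\le1$, there are a task of margin $\gamma$ and valid answers for which $\mathbb E[y\,h(\beta)]>\tau$ has probability at most $(n+1)\tau^{-2}2^{-B}$.*

3. *Under (PRG), for every $\kappa\geq1$ there is $s_0$ such that, for fixed $s$ and rational $\lambda$ with $s_*\ge s_0$, no algorithm of running time $O((dM)^\kappa)$ reaches a classification error of at most $1/4$, with probability at least $3/4$, on all tasks of margin $\gamma$.*

The proof is in Appendix A.6. The algorithm of part 1 only needs the mass and the mean label of each cell of $\sigma$, which can be estimated by statistical queries. In the range of Theorem 3.1, part 2 shows that such algorithms need a number of queries or an inverse tolerance of $M^{\Omega(s_*)}$. Parts 1 and 3 show that the learning time is polynomial for each fixed $s_*$, with an exponent that must tend to infinity under (PRG).

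## 5 Conclusion

The quantity $\min(s,\lambda^{-2})\log M$ measures what a sparse approximation extracts from its input, whatever the coherence of the dictionary. It gives the capacity per atom up to a logarithm of the threshold. It also gives the exponent of the number of predefined features that replace the dictionary, and the exponent of the statistical query complexity. At small thresholds, one dictionary can replace a deep circuit with a nearly optimal margin.

These are worst-case results, and their constants give no numerical prediction for ImageNet. The encodings $\Phi$ are error-correcting codes rather than scattering transforms, and margins are measured after encoding. The algorithm of Theorem 4.2 returns a predictor rather than a dictionary. We do not know whether the factor $\log(2/\lambda)$ in (3) is needed, or whether (4) remains tight when $s_*$ is a power of $M$. Theorem 4.2 indicates that an explanation of the success of gradient descent on images must use properties of the data beyond sparsity and margin.

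## A Appendix

### A.1 Proof of Proposition 3.2

**Sparsification.** For $0<\tau\le1/2$, let $K=\min(s,\lceil(4\lambda\tau)^{-2}\rceil)$, so that $K\le Cs_*/\tau^2$. We claim that each $\beta$ in the domain of $D$ has a $K$-sparse $\alpha'\ge0$ with
$$\lambda\|\alpha'\|_1\le\tfrac14\qquad\text{and}\qquad J(\alpha')\le J(\alpha^1)+\tau^2/2. \tag{7}$$

This is immediate if $K=s$ or $\alpha^1=0$. Otherwise let $A=\|\alpha^1\|_1$. Draw $K$ independent indices with probabilities $\alpha^1(m)/A$, and give each draw the weight $A/K$. The resulting vector has $\ell^1$ norm $A$ and mean $\alpha^1$. Its expected objective is at most $J(\alpha^1)+A^2/(2K)$, and $A\le1/(4\lambda)$ by (2). This proves (7). By (2) we also have $\|D\alpha'-u\|\le\tau$.

**Estimation of the input.** Let $\hat\beta$ consist of the first $d$ coordinates of $\sqrt{\pi/2}\;k^{-1}\sum_j\sigma_jg_j$. Then $\mathbb E\hat\beta=\beta$. For a unit vector $v$, the variable $v^t(\hat\beta-\beta)$ is an average of $k$ independent centered variables, which are subgaussian with an absolute constant.

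Let $\Gamma$ be the largest norm of the projection of $\hat\beta-\beta$ on a span of at most $2K$ atoms. The unit spheres of these spans have $1/2$-nets with at most $(5M)^{2K}$ points in total. The subgaussian maximal inequality gives
$$\mathbb E\,\Gamma^2\le CK\log M/k .$$

**Decoding.** Let $\hat\alpha$ minimize $\frac12\|D\alpha-\hat\beta\|^2+\lambda\|\alpha\|_1$ over $K$-sparse $\alpha\ge0$, and put $\hat u=D\hat\alpha$. Comparing $\hat\alpha$ with $\al�pha'$ gives
$$J(\hat\alpha)\le J(\alpha')+(\hat\beta-\beta)^tD(\hat\alpha-\alpha').$$
With $e=\|\hat u-u\|$, inequalities (2) and (7) imply $e^2/2\le\tau^2/2+\Gamma(e+\tau)$. Hence $e\le\tau+2\Gamma$.

Take $\tau=\epsilon/2$. For $k$ as in the statement, $\mathbb E\Gamma^2\le\tau^2/4$, so $\mathbb Ee^2\le2\tau^2+8\,\mathbb E\Gamma^2\le\epsilon^2$. ∎

### A.2 Proof of the capacity upper bounds of Theorem 3.1

**Compression of a classifier.** Take $\tau=c\epsilon$ for a small absolute constant $c$, and $K$ as in A.1. Let $\Pi$ be a $k\times d$ matrix with independent $\mathcal N(0,1/k)$ entries.

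On a fixed space of dimension $j$, the matrix $\Pi$ preserves all norms within a factor $1\pm t$, except with probability $2\exp(-(t\sqrt k-\sqrt j)^2/2)$, provided $t\sqrt k\ge\sqrt j$ (Davidson & Szarek, 2001). Choose $k=\lceil CK\tau^{-4}\log M\rceil$, and fix $D$, $\theta$ and an input $\beta$ in the domain. With probability at least $9/10$, the matrix $\Pi$ preserves norms within $1\pm\tau^2$ on every space spanned by $\beta$, $\theta$ and at most $K$ atoms. We call this event a success.

Fix a $\lambda\tau^2$-net of the ball of radius 2 in $\mathbb R^k$, with at most $(5/(\lambda\tau^2))^k$ points. Round each $\Pi D_m$ and $\Pi\theta$ to nearest net points $\tilde D_m$ and $\tilde\theta$. Let $\tilde\alpha$ minimize
$$\tilde J(\alpha)=\tfrac12\|\tilde D\alpha-\Pi\beta\|^2+\lambda\|\alpha\|_1$$
over $K$-sparse $\alpha\ge0$ with $\lambda\|\alpha\|_1\le1/4$, with a fixed rule for ties. Put $\tilde f(\beta)=\tilde\theta^t\tilde D\tilde\alpha$.

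In case of success, every feasible $\alpha$ satisfies $\|(\tilde D-\Pi D)\alpha\|\le\tau^2/4$, and hence
$$\big|\,\|\tilde D\alpha-\Pi\beta\|-\|D\alpha-\beta\|\,\big|\le\tau^2\big(\|D\alpha-\beta\|+1\big).$$
For the vector $\alpha'$ of (7), we have $\|D\alpha'-\beta\|\le2$. Comparison with $\alpha=0$ gives $\|\tilde D\tilde\alpha-\Pi\beta\|\le2$, so $\|D\tilde\alpha-\beta\|\le3$. Thus $|\tilde J-J|\le C\tau^2$ at both $\alpha'$ and $\tilde\alpha$.

It follows that $J(\tilde\alpha)\le J(\alpha^1)+C\tau^2$, and (2) gives $\|D\tilde\alpha-u\|\le C\tau$. Polarization and the rounding bounds give $|\tilde f(\beta)-\theta^tD\tilde\alpha|\le C\tau^2$. A success therefore implies $|\tilde f(\beta)-f(\beta)|<\epsilon$.

**Counting.** Suppose that $n$ inputs are shattered with margin $\epsilon$. Choose a classifier for each $y\in\{\pm1\}^n$, repeating atoms so that each dictionary has exactly $M$.

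Some fixed $\Pi$ succeeds on at least $9/10$ of the pairs $(y,i)$. For at least half of the $y$, it then fails on at most $n/5$ indices. Each such $y$ is within Hamming distance $n/5$ of the signs of $\tilde f(\beta_i)-t_i$, which depend only on $(\tilde D,\tilde\theta)$. A Hamming ball of this radius has at most $2^{0.73n}$ elements. Hence
$$2^{n-1}\le\big(5/(\lambda\tau^2)\big)^{k(M+1)}\,2^{0.73n},$$
which proves
$$\mathrm{Cap}(\epsilon)\le C\epsilon^{-6}Ms_*\log M\,\log\big(2/(\lambda\epsilon)\big).$$

**Margins above $1/\sqrt8$.** Suppose that an even number $n$ of inputs are shattered with margin $\gamma$. Draw $y$ uniformly among the sign vectors of sum zero. Write the corresponding classifier as $f=\frac12\theta^t\beta+\frac12\theta^tR(\beta)$, where $R=2u-\mathrm{Id}$ is nonexpansive. Since $\mathbb E\sum_iy_it_i=0$, we get
$$\gamma\le\frac12\,\mathbb E\Big\|\frac1n\sum_iy_i\beta_i\Big\|+\frac14\,\mathbb E\;\underset{y_i=1,\;y_j=-1}{\mathrm{average}}\ \|\beta_i-\beta_j\| .$$
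We have $\mathbb Ey_iy_j=-1/(n-1)$ for $i\ne j$, so the first expectation is at most $1/\sqrt{n-1}$. The second is an average over all pairs $i\ne j$, and the average of $\|\beta_i-\beta_j\|^2$ over these pairs is at most $2n/(n-1)$. Thus
$$\gamma\le\frac1{2\sqrt{n-1}}+\frac1{\sqrt8}\sqrt{\frac n{n-1}}\le\frac1{\sqrt8}+\frac1{\sqrt{n-1}} .$$
Discarding one input when $n$ is odd completes the proof. ∎

### A.3 Proof of Proposition 3.3

**One inequality per table.** For $x,x'\in X$, let $\delta_v=1$ if $z_v(x)\ne z_v(x')$, and $\delta_v=0$ otherwise. Write $\Delta_I$ for the average of $\delta_v$ over a set $I$ of wires. Put $\pi_j=(1-2\eta)^{j-1}$ and $\eta'=\eta/3$. To each table $g$ we associate a linear form such that
$$\sum_vc_{g,v}\,\delta_v\ge0\qquad\text{for all }x,x'. \tag{8}$$

If step $j$ is separating, the form for $v\in Z_j$ is
$$\frac{\pi_j}{|Z_j|}\big(\Delta_{I_v}-(1-\eta)\delta_v\big).$$
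It is nonnegative by definition of the step.

If step $j$ is a lookup, we add auxiliary wires $U_t$ and $V_t$ for this step. They carry $\phi_i(t)$ and $(\phi_i(t),\psi_i(t))$ respectively. The form for the address table is
$$\pi_j\big(\Delta_U-(1-\eta')\Delta_V\big).$$
It vanishes when the two addresses are equal. Otherwise $\Delta_U\ge1-\eta'$, so it is nonnegative.

Let $v'\in Z_{j-1}$ and $v\in Z_j$ be the wires at position $t$. The form for this position is
$$\frac{\pi_j}{|Z_j|}\big(\delta_{v'}+(1-2\eta')\delta_{V_t}-(1+\eta')\delta_{U_t}-(1-\eta)\delta_v\big).$$
If $\delta_{U_t}=1$, then $\delta_{v'}=\delta_{V_t}=1$ and the bracket equals $(1-\eta)(1-\delta_v)$. If $\delta_{U_t}=0$, then $\delta_v=1$ forces $\delta_{v'}=1$ or $\delta_{V_t}=1$. In both cases (8) holds.

The coefficients depend only on the shape. For each table $g$, the entry selected by $x$ determines the symbols on all wires with $c_{g,v}\ne0$.

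**Sums of coefficients.** The forms of step $j$ add up to
$$\pi_j\big(\Delta_{Z_{j-1}}-(1-\eta)\Delta_{Z_j}\big),$$
with the extra term $-\pi_j\eta'(\Delta_U+\Delta_V)$ for a lookup. Hence $c_v=\sum_gc_{g,v}$ takes the following values.

| Wire $v$ | $c_v$ |
|---|---|
| in $Z_0$ | $1/\lvert Z_0\rvert$ |
| in $Z_j$, $0<j<L$ | $-\eta\pi_j/\lvert Z_j\rvert$ |
| auxiliary at step $j$ | $-\eta'\pi_j/\lvert Z_j\rvert$ |
| output $o$ | $-(1-\eta)\pi_L$ |

Put $\omega_v=|c_v|$ and $b_g=\sum_vc_{g,v}$. The explicit forms give
$$b_g\ge0,\qquad\sum_gb_g\le L\eta=\xi^2,\qquad\omega_o\ge1-2\xi^2,\qquad\sum_g|c_{g,v}|\le\frac7\eta\,\omega_v .$$
Since $\sum_vc_v=\sum_gb_g\ge0$, we also have $\sum_v\omega_v\le2$.

Let $\rho_g^2=\sum_vc_{g,v}^2/\omega_v$. The Cauchy-Schwarz inequality gives
$$\sum_g\rho_g\le\Big(G\sum_v\frac{(\sum_g|c_{g,v}|)^2}{\omega_v}\Big)^{1/2}\le\frac{7\sqrt{2G}}\eta .$$
Set $\zeta=1/(2\sqrt{1+\xi^2})$ and $\lambda'=\lambda/\zeta\le3\lambda$. Hypothesis (5) implies
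$$\lambda'\le\xi/2\qquad\text{and}\qquad2\lambda'\sum_g\rho_g\le\xi^2. \tag{9}$$

**A common threshold.** For each $g$, choose $\kappa_g\in[-b_g/\xi,\ 2\lambda'\rho_g/\xi]$ such that
$$b_g+\xi\kappa_g=\lambda'\sqrt{\rho_g^2+\kappa_g^2}. \tag{10}$$
Such a value exists by continuity. At the left endpoint, the left side is zero. At the right endpoint, it is at least $\xi\kappa_g/2+\lambda'\rho_g\ge\lambda'(\kappa_g+\rho_g)$. The bound $\sum_gb_g\le\xi^2$ and (9) show that $\kappa=\sum_g\kappa_g$ satisfies $|\kappa|\le\xi$.

**The dictionary.** Take an orthonormal basis consisting of a vector $e_0$, and a vector $e_{v,z}$ for each wire $v$ and each symbol $z$ of its alphabet. Define
$$A_{g,x}=\kappa_ge_0+\sum_v\frac{c_{g,v}}{\sqrt{\omega_v}}\,e_{v,z_v(x)},\qquad p(x)=\xi e_0+\sum_v\sqrt{\omega_v}\,e_{v,z_v(x)} .$$
The atoms are the distinct vectors $A_{g,x}/\|A_{g,x}\|$. There is at most one for each table entry. By (8) and (10),
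$$A_{g,x'}^t\,p(x)=\xi\kappa_g+b_g-\sum_vc_{g,v}\delta_v\le\lambda'\|A_{g,x'}\|, \tag{11}$$
with equality for $x'=x$. Moreover,
$$\sum_gA_{g,x}=\kappa e_0+\sum_v\mathrm{sign}(c_v)\sqrt{\omega_v}\,e_{v,z_v(x)} .$$
Adding $p(x)$ cancels all wires outside $Z_0$. We thus define
$$\Phi(x)=\zeta\Big(p(x)+\sum_gA_{g,x}\Big)=\zeta(\xi+\kappa)\,e_0+\frac{2\zeta}{\sqrt{|Z_0|}}\sum_{v\in Z_0}e_{v,z_v(x)}. \tag{12}$$
This vector depends only on the shape and on $Z_0$, and $\|\Phi(x)\|^2\le\zeta^2(4\xi^2+4)=1$.

For each $g$, give the coefficient $\zeta\|A_{g,x}\|$ to the atom $A_{g,x}/\|A_{g,x}\|$. This code has at most $G$ non-zero coefficients, and its residual is $\zeta p(x)$. Inequality (11) is then exactly the optimality condition (1). Hence
$$D\alpha^1(\Phi(x))=\zeta\sum_gA_{g,x}.$$
The inner product of this vector with $(e_{o,1}-e_{o,0})/\sqrt2$ is $(-1)^{z_o(x)}\zeta\sqrt{\omega_o/2}$. The choice of $\xi$ gives $\zeta\sqrt{\omega_o/2}\ge\gamma$. Shrinking this unit vector yields $\theta$. ∎

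### A.4 Proof of Proposition 3.4

**Polynomial extensions and sums.** Let $\mathbb F$ be a field with $q=2^b$ elements, and let $H\subset E\subset\mathbb F$ with $|H|=h$. A function $x$ on $H^\ell$ with values in $\mathbb F$ has a unique polynomial extension $\hat x$ of degree less than $h$ in each variable. Vector-valued functions are extended coordinatewise.

Suppose that a layer lists the values on $E^j$ of a polynomial $P$ which depends on the input and has degree less than $2h$ in each variable. Form the next layer with the symbols
$$\sum_{\tau\in H}P(t,\tau),\qquad t\in E^{j-1},$$
where wire $t$ reads the wires $(t,\tau)$ for all $\tau\in E$. If this sum differs for two inputs, their univariate polynomials $P(t,\cdot)$ differ, so they agree at fewer than $2h$ points. If $|E|\ge2h/\eta$, this is a separating step whose tables have at most $q^{2h}$ entries. We call it a *summation step*. It preserves the degree bound.

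**Parameters.** Take $\xi$ as in Proposition 3.3, and put
$$\ell=2r,\qquad L=\ell+1,\qquad\eta=\xi^2/L,\qquad R=\lceil3\ell/\eta\rceil .$$
Let $h$ be the largest integer with
$$3(Rh)^\ell\le\xi^8\,\bar s/(63L)^2. \tag{13}$$
If $s_0$ is large, then $M$ is large, $h^\ell\ge\max(16,c\bar s)$ and $h\le\sqrt{\log M}$.

Put $b=\lfloor\log M/(8h)\rfloor$. Then $q\ge Rh$, $q^h\le M^{1/8}$ and $bh\ge\log M/16$. Choose $E$ with $|E|=Rh$.

Let $\mathcal V$ be the space of maps from $H^\ell$ to $\mathbb F^h$. Its dimension over $\mathbb F_2$ is
$$B=bh^{\ell+1}\ge h^\ell\log M/16 .$$
Thus $B\ge c\bar s\log M$ and $|\mathcal V|\ge M$. Fix distinct elements $g_i\in\mathcal V$ for $i\le M/2$.

Let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be the field trace. The pairing
$$\langle a,x\rangle=\mathrm{Tr}\sum_{t\in H^\ell}a(t)\cdot x(t)$$
is nondegenerate on $\mathcal V$. In dual bases, it is the inner product modulo 2 on $\{0,1\}^B$.

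**The chain.** The inputs are the pairs $(i,x)$ with $x\in\mathcal V$. Wire $t\in E^\ell$ of $Z_0$ carries $(\hat g_i(t),\hat x(t))$.

The first step is a lookup with address $i$, name $\hat g_i$ and content $\hat a_i$. By the Schwartz-Zippel lemma, distinct names agree on at most a fraction $\ell h/|E|\le\eta/3$ of $E^\ell$. Wire $t$ of $Z_1$ carries
$$P(t)=\hat a_i(t)\cdot\hat x(t),$$
which has degree less than $2h$ in each variable.

We then apply $\ell$ summation steps, and replace the last symbol by its trace. The last step remains separating, and the output is $\langle a_i,x\rangle$.

There are $G\le3(Rh)^\ell$ tables. By (13), we have $G\le\bar s\le s$, and (5) holds because $\lambda^{-2}\ge\bar s$. The address table has at most $M/2$ entries. Every other table has at most $q^{3h}\le M^{3/8}$ entries. The total is at most $M/2+\bar sM^{3/8}\le M$.

The shape and $Z_0$ do not depend on the $a_i$. Proposition 3.3 completes the proof. ∎

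### A.5 Proof of Theorem 4.1

Let $\ell$ be the smallest integer with $\ell^\ell\ge S$, so that $\ell=O(\log S/\log\log S)$. Put $L=T(3\ell+1)+\ell$ and $\eta=\xi^2/L$. Take a field $\mathbb F$ of characteristic 2 with $2\ell/\eta\le q<4\ell/\eta$. We use the notation of A.4 with $h=\ell$ and $E=\mathbb F$.

Index each layer of the circuit by $H^\ell$, padding with zeros. Let $V_i:H^\ell\to\mathbb F_2$ give the values of layer $i$. The first layer of the chain lists $\hat V_0$ on $\mathbb F^\ell$. We pass from the list of $V=\hat V_{i-1}$ to the list of $\hat V_i$ in $3\ell+1$ separating steps.

**Forming pairs.** For $0\le j\le\ell$, consider the layer whose wire $(t,a,b)\in\mathbb F^{\ell-j}\times\mathbb F^j\times\mathbb F^j$ carries
$$\big(V(t,a),\,V(t,b)\big).$$
For $j=0$ we identify it with the list of $V$. For $j\ge1$, write $a=(a_1,a')$ and $b=(b_1,b')$. The wire $(t,a,b)$ reads the wires $((t,\tau),a',b')$ of the previous layer, for $\tau\in\mathbb F$.

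These wires list two polynomials in $\tau$ of degree less than $\ell$, whose values at $a_1$ and $b_1$ form the new symbol. If the new symbol differs for two inputs, then one of the two polynomials differs, so the wires read agree in fewer than $\ell$ places. Each wire of the previous layer is read $q^2$ times. The step is thus separating, with tables of at most $q^{2\ell}$ entries.

After $\ell$ steps, we have the pairs $(V(a),V(b))$ for all $a,b\in\mathbb F^\ell$.

**Applying the gates.** Each gate is a linear combination over $\mathbb F_2$ of the monomials $y_1^{\mu}y_2^{\nu}$ in its two inputs, for $\mu,\nu\in\{0,1\}$. Let $W_{\mu\nu}(t,a,b)$ be the corresponding coefficient if gate $t$ of layer $i$ reads $(a,b)$, and zero otherwise. Define
$$P(t,a,b)=\sum_{\mu,\nu}\hat W_{\mu\nu}(t,a,b)\,V(a)^\mu\,V(b)^\nu .$$
The next layer lists $P$ on $\mathbb F^{3\ell}$. Its wire $(t,a,b)$ reads the single wire $(a,b)$, which determines it, so this step is separating.

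The polynomial $P$ has degree less than $2\ell$ in each variable, and
$$\hat V_i(t)=\sum_{a,b\in H^\ell}P(t,a,b).$$
Indeed, both sides agree on $H^\ell$ and have degree less than $\ell$ in each coordinate of $t$. Hence $2\ell$ summation steps give the list of $\hat V_i$.

**Output and size.** The last $\ell$ steps fix the variables of $\hat V_T$, one at a time, to the coordinates of the output gate. Each reads a univariate polynomial of degree less than $\ell$, and is separating.

The chain has $G\le Lq^{3\ell}$ tables, each with at most $q^{2\ell}$ entries. Its alphabets have size at most $q^2$. Since $q=O(T\ell^2)$, the number of atoms, the dimension and the inverse of the bound (5) are all at most $(2T\ell)^{C\ell}\le Q$.

The shape and $Z_0$ do not depend on the circuit. Proposition 3.3 completes the proof. ∎

### A.6 Proof of Theorem 4.2

**Part 1.** Apply Proposition 3.2 with accuracy $\epsilon/8$. The map $\sigma$ divides the inputs into $N=2^k$ cells. Draw $n=\lceil4N/\epsilon\rceil$ examples. On each cell, let $h$ be the average of the observed labels, or zero if there are none.

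If a cell of mass $p$ receives $n'$ examples, its mean is estimated with an expected squared error of at most $2/(n'+1)$. Since $n'$ is binomial, $\mathbb E[1/(n'+1)]\le1/(np)$. The expected risk of $h$ thus exceeds that of the best function of $\sigma$ by at most $2N/n\le\epsilon/2$.

We may assume that $|g|\le1$, because clipping does not increase its risk or its Lipschitz constant. The risk of $g(\hat u(\sigma))$ then exceeds that of $g(u)$ by at most $4\,\mathbb E\|\hat u-u\|\le\epsilon/2$. The algorithm uses $O(ndk)$ operations, which gives the stated bound.

**Part 2.** We use the orthogonality argument of Blum et al. (1994). Consider the $2^B$ tasks with $\beta=\Phi(1,x)$, a uniform $x$, and $y=(-1)^{a\cdot x}$. Write each query as $\chi_0(\beta)+y\chi_1(\beta)$, where $|\chi_1|\le1$. The oracle answers $\mathbb E\chi_0$ whenever this is valid.

Fix the randomness of the algorithm, and run it with the answers $\mathbb E\chi_0$. By Bessel's inequality, each answer is invalid for at most $\tau^{-2}$ values of $a$. The output $h$ has a correlation above $\tau$ for at most $\tau^{-2}$ further values. The algorithm thus succeeds for at most $(n+1)\tau^{-2}$ values of $a$. Averaging over its randomness and over $a$ proves the claim.

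**Part 3.** Take $k$ and $P$ from (PRG) with exponent $2\kappa+1$. Put $L=k+1$ and $\eta=\xi^2/L$, with $\xi$ rational. Let $q$ be the smallest power of 2 which is at least $\max(\lceil3k/\eta\rceil,n^{1/k})$. Choose $E\subset\mathbb F_q$ with $|E|=\lceil3k/\eta\rceil$.

Give the indices $i\le n$ distinct polynomials $\phi_i$ of degree less than $k$ as names. Two names agree on at most a fraction $\eta/3$ of $E$. On the input $(i_1,\dots,i_k)$, wire $t\in E$ of $Z_0$ carries
$$\big(\phi_{i_1}(t),\dots,\phi_{i_k}(t)\big).$$

For $j\le k$, step $j$ is a lookup with address $i_j$ and constant content $a_{i_j}$. It appends this bit to every wire. Step $k$ also discards the names, so that all wires of $Z_k$ carry $(a_{i_1},\dots,a_{i_k})$. A final separating step reads all of $Z_k$ and outputs $P$.

The number $G$ of tables does not depend on $n$. The tables and alphabets have total size $O(n)$. If $s_*\ge(63L)^2G/\xi^8$, Proposition 3.3 gives a task of margin $\gamma$ with $d,M=O(n)$. Its encoding (12) does not depend on $a$. It can be computed efficiently to any polynomial precision, since its non-zero entries are algebraic constants independent of $n$.

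A learner of running time $O((dM)^\kappa)$ reads $O(n^{2\kappa})$ examples. Run it on the encoded tuples, and test its prediction on $n$ unused tuples. Accept if the test error is below $3/8$. With the labels given by $P$, the acceptance probability is at least $3/4-o(1)$. With independent labels, it is $o(1)$. This contradicts (PRG). ∎
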